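# A Short Proof of the Multi-Task Test Risk Formula via the Normal Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the asymptotic test risk theorem of Ilbert et al. for linear multi-task regression on concentrated data. The proof freezes the noise and pairs the normal equation of the estimator with two vectors. The first pairing gives the mean of the estimation error. The second gives the signal and noise terms together, with remainder $O(d^{-1/2})$. No random matrix theorem, complex parameter or derivative of a deterministic equivalent is used. The original formula needs a correction: it is false with the two matrix forms named in its appendix, as we show by example. We prove it, under the original hypotheses, with the forms that the risk actually contains.

## 1 Introduction

Ilbert et al. [8, 9] treat the $T$ channels of a time series as related regression tasks. Their main result, Theorem 1 of [8], writes the test risk as a signal term plus noise terms when the sample sizes are proportional to the dimension $d$. Both terms involve a product of two random resolvents, and estimating these products is the main difficulty in existing proofs.

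**Our Approach.** We work with the estimation error $v$, which is a single vector. After a change of variables, it satisfies the normal equation

$$\theta-v=\frac1{Td}\sum_{i=1}^n r_iz_i,$$

where $\theta$ is the signal, the $z_i$ are the features and the $r_i$ are the residuals. Pairing this equation with a fixed vector determines $\mathbb Ev$. We then pair it with $Bv$, choosing the deterministic matrix $B$ so that every unknown cancels except the risk.

**Contributions.**

1. We prove the risk formula from first principles (Appendices A, B and C.1). The only probabilistic theorem we quote is the bounded differences inequality.
2. We keep the generality and the rate of [8]. The task covariances may be singular and need not commute. In addition, concentration is required only of each feature vector, and the training noise may be arbitrarily correlated.
3. We correct the two matrix forms in the original statement and show that both corrections are necessary (Section 4.2).

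## 2 Related Work

**Random Matrix Theory for Ridge Regression.** For a common covariance and independent coordinates, exact risks appear in [5, 7], and Stark and Dörnemann [14] give two-resolvent bounds under fourth moments. Wu et al. [15] treat several commuting covariances. The covariances arising here do not commute in general.

The closest result is due to Louart [10, Corollary 1.7]. It handles products of two resolvents for arbitrary covariance profiles and yields the corrected risk formula for independent noise. Our system (3) is his equation (1.10). Our contribution is therefore the proof, not the formula.

**Leave-One-Out Analysis of Estimators.** The analysis of a high-dimensional estimator by removing one observation is due to El Karoui et al. [6]. It was applied to concentrated data in [13], and to ridge regression with a variance profile and fixed noise in [2]. For Gaussian designs, optimality conditions are combined with Stein's formula in [3], and our identity (12) plays the part of that formula. Appendix B.4 is the classical first-order resolvent argument [1, 11], written for the error vector. When the noise vanishes, Appendix B.5 is a vector counterpart of the expansion in [8, Appendix C.3].

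**Fixed-Point Equations.** We use the monotonicity and scaling argument of Yates [16], with its error terms retained. It was applied to deterministic equivalents in [4].

## 3 Framework

**Notation.** We put $p=Td$ and $\tau(B)=\operatorname{tr}(B)/p$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order. The canonical basis of $\mathbb R^T$ is $(e_t)$. Task $t$ has features $X^{(t)}\in\mathbb R^{d\times n_t}$, and

$$n=\sum_t n_t,\qquad Z=\operatorname{Diag}(X^{(1)},\dots,X^{(T)})\in\mathbb R^{p\times n}.$$

### 3.1 Multi-Task Model

The responses are $Y=Z^\top W/\sqrt p+\Xi\in\mathbb R^{n\times q}$, where $W\in\mathbb R^{p\times q}$ is deterministic and $\Xi$ is noise. The weights of task $t$ are fitted as $W_0+V_t$ by minimizing

$$\frac{\|W_0\|_F^2}{\lambda}+\sum_t\frac{\|V_t\|_F^2}{\gamma_t}+\sum_t\Big\|Y^{(t)}-\frac{X^{(t)\top}(W_0+V_t)}{\sqrt p}\Big\|_F^2,\qquad\lambda,\gamma_t>0.\tag{1}$$

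Define

$$A=(\operatorname{Diag}(\gamma)+\lambda\mathbf 1\mathbf 1^\top)\otimes I_d,\qquad U=\frac{A^{1/2}Z}{\sqrt p},\qquad Q=(I_n+U^\top U)^{-1},\qquad G=(I_p+UU^\top)^{-1}.$$

The matrix $G$ is denoted $\tilde Q$ in [8]. The prediction at a point $x^{(t)}$ of task $t$ is $g(x^{(t)})=\frac1p(e_t\otimes x^{(t)})^\top AZQY$.

### 3.2 Assumptions

Fix a constant $K$. Implied constants depend only on $K$.

**Concentrated Random Vectors.** The training and test feature vectors are independent and centered, with covariance $\Sigma^{(t)}$ in task $t$. Each such vector $x$ satisfies

$$\mathbb P(|f(x)-\mathbb Ef(x)|\ge u)\le Ke^{-u^2/K}$$

for all $u>0$ and all 1-Lipschitz $f$. Taking $f$ linear shows that $\|\Sigma^{(t)}\|=O(1)$.

**High-Dimensional Asymptotics.** We assume $n\le Kp$ and $\|A\|\le K$. This covers $n_t=O(d)$ and $T=O(1)$ with bounded hyperparameters.

**Noise.** The matrix $\Xi$ is independent of the features, and $\Sigma_n=\mathbb E[\Xi\Xi^\top]\in\mathbb R^{n\times n}$ is finite. The test noise is centered, independent of everything else, and has covariance $\Sigma_N\in\mathbb R^{q\times q}$. In [8] the rows of $\Xi$ are independent and distributed like the test noise, so that $\Sigma_n=\operatorname{tr}(\Sigma_N)I_n$.

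## 4 Main Theoretical Results

### 4.1 Performance Estimation

The test risk is $\mathcal R_{test}=\frac1T\sum_t\mathbb E\|y^{(t)}-g(x^{(t)})\|^2$. Let $\Sigma=\operatorname{Diag}(\Sigma^{(1)},\dots,\Sigma^{(T)})$ and

$$C^{(t)}=A^{1/2}(e_te_t^\top\otimes\Sigma^{(t)})A^{1/2},\qquad\bar C=\frac1T\sum_tC^{(t)}=\frac1TA^{1/2}\Sigma A^{1/2}.$$

Write $C_i=C^{(t)}$ when sample $i$ belongs to task $t$. Define $\ell\in[1,\infty)^n$ and $\bar G$ by

$$\bar G=\Big(I_p+\frac1p\sum_j\frac{C_j}{\ell_j}\Big)^{-1},\qquad\ell_i=1+\tau(C_i\bar G).\tag{2}$$

For symmetric $M$, define $\kappa\in\mathbb R^n$, $\bar G_2(M)$ and $\bar Q_2(M)$ by the linear system

$$\bar G_2(M)=\bar G\Big(M+\frac1p\sum_j\kappa_jC_j\Big)\bar G,\qquad\ell_i^2\kappa_i=\tau\big(C_i\bar G_2(M)\big),\qquad\bar Q_2(M)=\operatorname{Diag}(\kappa).\tag{3}$$

Both systems have unique solutions (Lemma 2). The equations show that $\ell_i$ and $\kappa_i$ depend only on the task of $i$, so each system has $T$ unknowns.

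**Theorem 1 (Asymptotic Test Risk).** *Under the assumptions of Section 3.2, with $\nu=(\|A^{-1/2}W\|_F^2+\operatorname{tr}\Sigma_n)/(Td)$,*

$$\mathcal R_{test}=\underbrace{\frac{\operatorname{tr}\big(W^\top A^{-1/2}\bar G_2(\bar C)A^{-1/2}W\big)}{Td}}_{\text{signal term}}+\underbrace{\frac{\operatorname{tr}\big(\Sigma_n\bar Q_2(\bar C)\big)}{Td}+\operatorname{tr}\Sigma_N}_{\text{noise terms}}+O\Big(\frac{\nu}{\sqrt{Td}}\Big).$$

*The two matrices are deterministic equivalents of matrix forms of $G$ and $Q$:*

$$\big\|\mathbb E[G\bar CG]-\bar G_2(\bar C)\big\|+\Big\|\mathbb E\Big[\frac{QZ^\top A\Sigma AZQ}{T^2d}\Big]-\bar Q_2(\bar C)\Big\|=O\Big(\frac1{\sqrt{Td}}\Big).\tag{4}$$

Appendix C deduces the theorem from Lemma 1, which is proved in Appendix B. For fixed hyperparameters, a bounded noise level and $\|W\|_F^2=O(d)$, we have $\nu=O(1)$.

### 4.2 Error Contribution Analysis

Theorem 1 of [8] leaves its two matrix forms to an appendix, where they are taken to be $GAG$ and $Q^2$. The expansion of the risk in [8, Appendix D.1] in fact produces the forms in (4). The discrepancy enters when deterministic equivalents are substituted at the end of that computation.

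**Signal Term.** The inserted matrix must be $\bar C$, which carries the test covariance. If every $\Sigma^{(t)}=I_d$, then $\bar C=A/T$, and the printed form is recovered up to the factor $1/T$.

**Noise Term.** The matrix $Q^2$ describes the noise left in the training residuals (Appendix C.2). The noise passed to a new prediction is described by the second form in (4).

**Necessity of the Corrections.** Take $T=q=1$, $n=d$, $A=I$, $\|W\|^2=d$, features $\mathcal N(0,sI)$ and independent standard noise. By (5) below,

$$\mathcal R_{test}=1+\frac sd\mathbb E\|GW\|^2+\frac sd\mathbb E\|GU\|_F^2\le1+s+\frac s4.$$

On the other hand, $(1+x)^{-2}\ge1-2x$ gives $\mathbb EG^2\succeq(1-2s)I$ and $\mathbb EQ^2\succeq(1-2s)I$. So equivalents of $GAG$ and $Q^2$ would each contribute at least $1-2s-o(1)$, against true contributions of at most $s$ and $s/4$. For $s=1/10$ they predict a risk of at least $2.6-o(1)$, whereas the risk is at most $1.125$. For $s=0$, the explicit expressions of [8, Lemma 1] give exactly $3$, whereas the risk is $1$.

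## 5 Comparison with Earlier Proofs

Table 1 compares our proof with the two routes we know that cover these hypotheses.

*Table 1: Ingredients of each proof.*

| Step | Ilbert et al. [8] | Louart [10] | This paper |
|---|---|---|---|
| One resolvent | Quoted from the 2021 version of [10] | Proved for complex matrix parameters | Proved in expectation, at one real parameter |
| Fixed point | Quoted | Complex fixed point, stability, holomorphic dependence | Comparison at a largest coordinate |
| Two resolvents | Matrix expansion, with invertibility of the resulting system assumed | Additive deformation and Cauchy's formula | A second pairing of the same equation |
| Noise term | Separate theorem | Further one- and two-resolvent estimates | Obtained with the signal term |

The results of [10] are much more general, so page counts would be an unfair comparison. Even in the present setting, however, a proof by differentiation must control a family of deformed resolvents, differentiate their fixed points, and transfer the error bound to the derivative. Appendix B.5 replaces these three steps with one computation.

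## 6 Conclusions and Future Works

The multi-task risk formula follows from the normal equation, one leave-one-out identity and elementary concentration. Because the noise is frozen, one calculation gives both the signal and the noise terms. A natural next question is whether removing blocks of observations extends the argument to the overlapping windows used in forecasting.

# Appendix

**Table of Contents**

- A. Minimization Problem
- B. Lemma 1 and Its Proof
- C. Risk Estimation (Proof of Theorem 1)
- D. Limitations

## A Minimization Problem

### A.1 The error vector

In the variables $W_0/\sqrt\lambda$ and $V_t/\sqrt{\gamma_t}$, problem (1) is ordinary ridge regression. The linear map $L$ from these variables to the stacked weights satisfies $LL^\top=A$. Hence $\hat W=AZQY/\sqrt p$, which gives the predictor $g$.

Fix one of the $q$ outputs, and let $w,\hat w,y,\varepsilon$ be the corresponding columns of $W,\hat W,Y,\Xi$. Let $z_i$ be the $i$-th column of $A^{1/2}Z$, and put $\theta=A^{-1/2}w/\sqrt p$. Then $y_i=z_i^\top\theta+\varepsilon_i$. The $z_i$ are independent, centered and concentrated, with covariances $C_i$ of norm $O(1)$.

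Since $UQ=GU$ and $GUU^\top=I-G$, the error $v=A^{-1/2}(w-\hat w)/\sqrt p$ is

$$v=G\theta-\frac{GU\varepsilon}{\sqrt p},\qquad\text{where }\|G\|\le1\text{ and }\|GU\|\le\tfrac12.\tag{5}$$

The last bound holds because the singular values of $GU$ have the form $\sigma/(1+\sigma^2)$. Multiplying by $G^{-1}$ gives the normal equation

$$\theta-v=\frac1p\sum_ir_iz_i,\qquad r_i=\varepsilon_i+z_i^\top v.\tag{6}$$

### A.2 Removing one observation

Let $G_{-i}$ and $v_{-i}$ be obtained by replacing $z_i$ with $0$, and put $\rho_i=\varepsilon_i+z_i^\top v_{-i}$. Subtracting the two normal equations gives $G_{-i}^{-1}(v_{-i}-v)=r_iz_i/p$. Therefore

$$v=v_{-i}-\frac{r_i}pG_{-i}z_i,\qquad r_i=\frac{\rho_i}{1+z_i^\top G_{-i}z_i/p}.\tag{7}$$

The second identity follows by pairing the first with $z_i$.

## B Lemma 1 and Its Proof

### B.1 Lemma 1

Put $\eta=p^{-1/2}$.

**Lemma 1 (Second moment of the error).** *Let $\theta\in\mathbb R^p$, $\varepsilon\in\mathbb R^n$ and $M=M^\top$ be deterministic, and define $v$ by (5). Then*

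$$\mathbb E[v^\top Mv]=\theta^\top\bar G_2(M)\theta+\frac1p\varepsilon^\top\bar Q_2(M)\varepsilon+O\Big(\eta\|M\|\Big(\|\theta\|^2+\frac{\|\varepsilon\|^2}p\Big)\Big).$$

For a random scalar, vector or matrix $\xi$ and a number $a>0$, we write $\xi=O(a)$ if $(\mathbb E\|\xi\|^k)^{1/k}\le c_ka$ for every $k\ge1$, where $c_k$ depends only on $k$ and $K$. Such bounds add by Minkowski's inequality, multiply by the Cauchy–Schwarz inequality, and pass to expectations.

### B.2 The deterministic equations

For $a\in[1,\infty)^n$, put

$$G[a]=\Big(I+\frac1p\sum_j\frac{C_j}{a_j}\Big)^{-1},\qquad F_i(a)=1+\tau(C_iG[a]).$$

Call $\max_i|a_i-F_i(a)|$ the *defect* of $a$.

**Lemma 2.** *(i) System (2) has a unique solution, and $\ell_i=O(1)$. If $a$ has defect $\alpha$, then $|a_i-\ell_i|\le\alpha\ell_i$ for all $i$.*

*(ii) System (3) has a unique solution, and $\kappa_i=O(\|M\|)$.*

*Proof.* (i) If $a\le mb$ coordinatewise with $m\ge1$, then $G[a]^{-1}\succeq G[b]^{-1}/m$. Hence

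$$F_i(a)-1\le m(F_i(b)-1).$$

In particular $F$ is monotone. It is also continuous, with $1\le F_i\le1+\|C_i\|$. Its iterates from $(1,\dots,1)$ therefore increase to a fixed point $\ell$, and $\ell_i=O(1)$.

Let $a,b$ have defects $\alpha,\beta$, and put $m=\max(1,\max_ia_i/b_i)$. If $m>1$, a maximizing index satisfies

$$mb_i=a_i\le1+\alpha+m(b_i+\beta-1).$$

Thus $m(1-\beta)\le1+\alpha$, which also holds when $m=1$. Applying this to the pairs $(a,\ell)$ and $(\ell,a)$ gives $(1-\alpha)\ell\le a\le(1+\alpha)\ell$. The case $\alpha=0$ is uniqueness.

(ii) The system reads

$$\ell_i^2\kappa_i=\tau(C_i\bar GM\bar G)+\frac1p\sum_j\tau(C_i\bar GC_j\bar G)\kappa_j.$$

The coefficients in the sum are nonnegative, and (2) gives

$$\frac1p\sum_j\frac{\tau(C_i\bar GC_j\bar G)}{\ell_j}=\tau\big(C_i(\bar G-\bar G^2)\big)\le\ell_i-1.$$

For any solution, let $m=\max_j\ell_j|\kappa_j|$ be attained at $i$. Then $\ell_im\le\|C_i\|\|M\|+(\ell_i-1)m$, so $m\le\|C_i\|\|M\|$. Taking $M=0$ shows that this square linear system is invertible. ∎

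### B.3 Concentration

We use the bounded differences inequality [12]. If $f$ is a function of $n$ independent arguments, and changing any one of them changes $f$ by at most $c$, then $\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-2u^2/(nc^2)}$.

**Lemma 3.** *Let $h=O(1)$ be a vector independent of $z_i$, and let $B=O(1)$ be a deterministic matrix. Then*

$$z_i^\top h=O(1),\qquad z_i=O(\sqrt p),\qquad\frac1pz_i^\top BG_{-i}z_i=\tau(C_iB\,\mathbb EG)+O(\eta).\tag{8}$$

*Proof.* For the first bound, condition on $h$ and apply concentration to a linear form.

Next let $D$ be deterministic with $0\preceq D\preceq I$. Concentration gives $\|D^{1/2}z_i\|=\mu+O(1)$, where the mean $\mu$ is at most $(\operatorname{tr}C_i)^{1/2}=O(\sqrt p)$. The case $D=I$ is the second bound. Squaring gives $z_i^\top Dz_i=\mu^2+O(\sqrt p)$, and subtracting the expectation yields

$$\frac1pz_i^\top Dz_i=\tau(C_iD)+O(\eta).\tag{9}$$

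This extends to any $D$ of bounded norm, by splitting its symmetric part into positive and negative parts. By conditioning, it holds for $D=BG_{-i}$.

Finally, each $G_{-j}-G$ has rank at most one and lies between $0$ and $I$. Hence

$$|\tau(C_iBG_{-j})-\tau(C_iBG)|\le\|C_iB\|/p.\tag{10}$$

Changing $z_j$ therefore changes $\tau(C_iBG)$ by at most $2\|C_iB\|/p$. Bounded differences gives $\tau(C_iBG)=\tau(C_iB\,\mathbb EG)+O(\sqrt n/p)$. Since $n\le Kp$, combining this with (9) and with (10) for $j=i$ proves the third bound. ∎

### B.4 Proof of Lemma 1: the mean of the error

By homogeneity, assume $\|M\|\le1$ and $\|\theta\|^2+\|\varepsilon\|^2/p\le1$. Then $\|v\|,\|v_{-i}\|\le3/2$ by (5). The numbers $s_i=1+|\varepsilon_i|$ satisfy $\frac1p\sum_is_i\le\frac1p\sum_is_i^2=O(1)$.

Put $a_i=1+\tau(C_i\mathbb EG)$. By (8), $\rho_i=O(s_i)$, and the denominator in (7) is $a_i+O(\eta)$. Both this denominator and $a_i$ are at least $1$. Thus (7) gives

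$$r_i=\frac{\rho_i}{a_i}+O(s_i\eta),\qquad v-v_{-i}=O(s_i\eta).\tag{11}$$

Let $h=O(1)$ be a function of $(z_j)_{j\ne i}$. Since $z_i$ is centered and independent of $(h,v_{-i})$, we have $\mathbb E[\rho_iz_i^\top h]=\mathbb E[h^\top C_iv_{-i}]$. By (8) and (11),

$$\mathbb E[r_iz_i^\top h]=\frac{\mathbb E[h^\top C_iv]}{a_i}+O(s_i\eta).\tag{12}$$

Pair the normal equation (6) with an arbitrary deterministic unit vector $h$ and use (12). This gives $\theta=G[a]^{-1}\mathbb Ev+O(\eta)$, and so

$$\mathbb Ev=G[a]\theta+O(\eta).\tag{13}$$

The vector $a$ does not depend on $(\theta,\varepsilon)$. Taking $\varepsilon=0$ and all unit vectors $\theta$ in (13) shows that $\|\mathbb EG-G[a]\|=O(\eta)$. Hence $a$ has defect $O(\eta)$, and Lemma 2 gives $a_i=\ell_i+O(\eta)$. It follows that

$$G[a]-\bar G=G[a]\big(\bar G^{-1}-G[a]^{-1}\big)\bar G=O(\eta).$$

We may therefore replace $a_i$ by $\ell_i$, and both $\mathbb EG$ and $G[a]$ by $\bar G$, in (8) and (11)–(13).

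### B.5 Proof of Lemma 1: the second moment

With $\kappa$ from (3), choose

$$H=M+\frac1p\sum_i\kappa_iC_i,\qquad B=\bar GH.$$

Lemma 2 gives $B=O(1)$. Moreover $B\bar G=\bar G_2(M)$, so (8) and (3) give $\frac1pz_i^\top BG_{-i}z_i=\ell_i^2\kappa_i+O(\eta)$. By (7) and (11),

$$r_iz_i^\top Bv=r_iz_i^\top Bv_{-i}-r_i^2\,\frac{z_i^\top BG_{-i}z_i}p=r_iz_i^\top Bv_{-i}-\kappa_i\rho_i^2+O(s_i^2\eta).$$

Take expectations. Use (12) with $h=Bv_{-i}$ for the first term, and $\mathbb E\rho_i^2=\varepsilon_i^2+\mathbb E[v_{-i}^\top C_iv_{-i}]$ for the second. Replacing $v_{-i}$ with $v$ by (11), we obtain

$$\mathbb E[r_iz_i^\top Bv]=\frac{\mathbb E[(Bv)^\top C_iv]}{\ell_i}-\kappa_i\mathbb E[v^\top C_iv]-\kappa_i\varepsilon_i^2+O(s_i^2\eta).$$

Now pair the normal equation (6) with $Bv$. Since $I+\frac1p\sum_iC_i/\ell_i=\bar G^{-1}$ and $\frac1p\sum_i\kappa_iC_i=H-M$, the result is

$$\theta^\top B\,\mathbb Ev=\mathbb E[v^\top B^\top\bar G^{-1}v]-\mathbb E[v^\top(H-M)v]-\frac1p\sum_i\kappa_i\varepsilon_i^2+O(\eta).$$

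As $B^\top\bar G^{-1}=H$, the two expectations on the right combine to $\mathbb E[v^\top Mv]$. By (13), the left side is $\theta^\top\bar G_2(M)\theta+O(\eta)$. This proves Lemma 1. ∎

## C Risk Estimation (Proof of Theorem 1)

### C.1 Test Risk

Let $\theta^k,\varepsilon^k,v^k$ be the vectors of Appendix A for output $k$. At a test point of task $t$, the error in this output is the test noise plus $z^\top v^k$, where $z=A^{1/2}(e_t\otimes x^{(t)})$ has covariance $C^{(t)}$. By independence,

$$\mathcal R_{test}=\operatorname{tr}\Sigma_N+\sum_{k=1}^q\mathbb E[v^{k\top}\bar Cv^k].$$

Condition on $\Xi$, apply Lemma 1 with $M=\bar C$, and average over $\Xi$. The risk formula and its remainder follow from

$$\sum_k\theta^k\theta^{k\top}=\frac1pA^{-1/2}WW^\top A^{-1/2},\qquad\sum_k\mathbb E[\varepsilon^k\varepsilon^{k\top}]=\Sigma_n.$$

For (4), apply Lemma 1 first with $\varepsilon=0$ and then with $\theta=0$. By (5), this bounds by $O(\eta)$, on the unit sphere, the quadratic forms of

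$$\mathbb E[G\bar CG]-\bar G_2(\bar C)\qquad\text{and}\qquad\mathbb E[(GU)^\top\bar C\,GU]-\bar Q_2(\bar C).$$

Both matrices are symmetric, so their norms are $O(\eta)$. Finally, $GU=UQ$ gives $(GU)^\top\bar C\,GU=QZ^\top A\Sigma AZQ/(T^2d)$. This completes the proof of Theorem 1. ∎

### C.2 Complements

Neither remark below is needed for Theorem 1.

**Train Risk.** The residual vector is $r=Qy$. In the normalization of Appendix B.4, squaring (11) and summing gives

$$\frac1p\mathbb E\|Qy\|^2=\frac1p\sum_i\frac{\varepsilon_i^2}{\ell_i^2}+\mathbb E[v^\top Dv]+O(\eta),\qquad D=\frac1p\sum_i\frac{C_i}{\ell_i^2}.$$

Lemma 1 with $M=D$ therefore evaluates the training risk. Taking $\theta=0$ yields $\mathbb EQ^2=\operatorname{Diag}(\ell_i^{-2})+\bar Q_2(D)+O(\eta)$.

**Almost Sure Equivalence.** Suppose that the whole matrix $Z$ is concentrated, as in [8, Assumption 1]. The differentials

$$dG=-G\,dU\,(GU)^\top-GU\,dU^\top G,\qquad d(GU)=G\,dU\,Q-GU\,dU^\top GU$$

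show that $G$ and $GU$ are 2-Lipschitz in $U$ for the Frobenius norm. Both random matrices in (4) are thus $O(\eta)$-Lipschitz in $Z$. Their traces against a deterministic matrix of nuclear norm at most $1$ deviate from their means by more than $u$ with probability at most $Ce^{-cpu^2}$. By (4) and the Borel–Cantelli lemma, the equivalents also hold almost surely against such matrices.

## D Limitations

Theorem 1 is the corrected statement described in Section 4.2, since the version with $GAG$ and $Q^2$ is false. Like [8], we assume independent centered features and a linear model. The constants depend on $\|A\|$, so the ridgeless limit is not covered. We do not recover the finer Frobenius-norm estimates or the unrestricted aspect ratios of [10], neither of which the theorem requires.
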